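# How Many Training Domains Does Marginal Transfer Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal transfer learning adapts a predictor to a new domain using only unlabeled inputs from that domain. Its kernel formulation has long been known to be consistent, but the optimal trade-off between the number $n$ of training domains and their size $N$ has remained unknown. We determine this trade-off for the square loss, up to constant factors. When the input marginal determines the labeling rule, the minimax excess risk under capacity exponent $b$ and source exponent $c\in[1,2]$ is
$$n^{-c}+(nN)^{-\frac{bc}{bc+1}}+(nN^2)^{-\frac{c}{c+1}}.$$
This holds for the linear kernel on mean embeddings whenever $N\ge3$, and for the Gaussian kernel whenever $N$ grows polynomially in $n$. Our general result also covers arbitrary capacity profiles, partly labeled domains, labeling rules that drift between domains, and targets outside the kernel space. One pass of a stochastic gradient method attains these rates.

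## 1 Introduction

In domain generalization, a learner sees labeled data from several domains and must predict in a new domain for which it has no labels. Blanchard et al. (2011, 2021) proposed treating the input marginal $P_X$ of a domain as an additional feature, and learning a function $f(P_X,x)$ with a product kernel. They call this *marginal transfer learning*.

The training data have two levels: $n$ domains, each with $N$ points. The points of a domain are dependent, and the feature $P_X$ is seen only through those points. Blanchard et al. (2021) prove universal consistency. On a fixed ball of the kernel space, they bound the estimation error by order $n^{-1/2}+(\log n/N)^{s/2}$, where $s\le1$ is the Hölder exponent of the feature map on marginals. This leaves basic questions open. When can more points per domain replace more domains? Must domains be large? Can $nN$ grouped examples be worth as much as $nN$ independent examples whose marginals are known?

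**Our contributions.** We first prove **a domain complexity bound for a one-pass algorithm** (Theorem 4.1). The number of domains it needs is a coverage term plus the product of an effective noise level and an effective dimension, divided by the target error. The resulting risk can decay faster than $1/n$.

We then prove **matching minimax lower bounds** (Theorems 5.1 and 5.2). The main one holds for fixed, standard kernels, including Gaussian kernels at every level. As consequences, we find the best way to divide a sampling budget among domains, and the exact condition under which grouping costs nothing (Corollary 5.3). For the linear kernel on mean embeddings, three points per domain are necessary and sufficient for consistency, whereas the usual plug-in estimator can be inconsistent at every fixed domain size (Proposition 5.4).

The upper bound rests on **a two-part bound on the covariance of the iterates**, with one part controlled in operator norm and the other in trace. Section 6 explains why both are needed.

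## 2 Related Work

**Domain generalization.** The closest work is Blanchard et al. (2011, 2021), whose model and kernels we use. Muandet et al. (2013) and Deshmukh et al. (2019) give related uniform convergence bounds. These analyses allow general Lipschitz losses, but their rates are no faster than $n^{-1/2}$. We know of no earlier minimax rates in $(n,N)$ for this model. Dwork et al. (2025) characterize the number of domains in a different problem, where one classifier must perform well on all domains.

**Regression with sampled covariates.** With one label per domain and a predictor that ignores $x$, the model becomes distribution regression. Szabó et al. (2016), Mücke (2021) and Bachoc et al. (2023) give bag sizes sufficient for plug-in methods to attain the rates of Caponnetto and De Vito (2007). Kim and Kim (2026) study a semi-supervised version. Yan and Yao (2026) obtain minimax rates for functional linear regression with discretely observed curves. In our problem, each domain supplies many labels, at inputs drawn from the unknown covariate $P_X$ itself.

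**Stochastic gradient methods.** We use the covariance recursions developed for least squares by Bach and Moulines (2013), Jain et al. (2018) and Zou et al. (2021). Wu et al. (2024) extend them to a model that is bilinear in a query and a context average. As in their analysis, we bound the gradient noise one tensor factor at a time, and use a crude covariance bound to derive a sharp one. Our algorithm combines three known devices:

- independent copies of a noisy feature (Baird, 1995; Cesa-Bianchi et al., 2010);
- the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020);
- anchoring (Halpern, 1967), which acts like the decaying ridge penalty of Tarrès and Yao (2014).

## 3 Preliminaries

**Data and risk.** A domain is a distribution $P$ on $\mathcal X\times[-1,1]$. We draw $n$ domains independently from an unknown meta-distribution $\rho$, and $N$ independent points from each. The learner sees all inputs and the first $M$ labels of each domain, where $1\le M\le N$.

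Draw $P\sim\rho$ and $(x,y)\sim P$, and let $\nu$ be the law of $(P_X,x)$. The best predictor is $f^*(P_X,x):=\mathbb E[y\mid P_X,x]$. The excess square risk of $f$ is
$$\Delta(f):=\|f-f^*\|^2_{L^2(\nu)}.$$

**The product kernel.** All Hilbert spaces are separable and all maps are measurable. Two *base kernels* on $\mathcal X$ have feature maps $\psi:\mathcal X\to\mathcal H_0$ and $\varphi:\mathcal X\to\mathcal H_2$, both of norm at most one. The mean embedding of a domain is $\mu:=\mathbb E_P\psi(x)$. An *outer kernel* has feature map $\Phi:\mathcal H_0\to\mathcal H_1$. The model is
$$f_w(P_X,x):=\langle w,\Phi(\mu)\otimes\varphi(x)\rangle,\qquad w\in\mathcal H:=\mathcal H_1\otimes\mathcal H_2.$$

**Assumption 3.1 (Smooth outer kernel).** Let $s>0$ and $r:=\lceil s\rceil-1$. The map $\Phi$ has $r$ continuous Fréchet derivatives. On the unit ball, $\|\Phi\|\le1$, these derivatives are bounded by $B$, and the $r$-th derivative is $(s-r)$-Hölder with constant $B$.

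The *Gaussian* outer kernel $e^{-\|\mu-\mu'\|^2/2}$ satisfies this assumption for every $s$. To see this, represent $\Phi(\mu)$ as the square-integrable random variable $e^{iG(\mu)}$, where $G$ is an isonormal Gaussian process. For the *linear* outer kernel $\Phi(\mu)=\mu$, we use the convention $s=\infty$ and $N^{-s}=0$.

**The problem class.** Define $A_0:\mathcal H\to L^2(\nu)$ by $A_0w=f_w$. Put
$$T:=A_0^*A_0,\qquad L:=A_0A_0^*,\qquad d(\lambda):=\operatorname{tr}\big(T(T+\lambda)^{-1}\big).$$
A *capacity profile* is a nonincreasing function $D$ on $(0,1]$ such that $D(1)=1$ and $\lambda D(\lambda)$ is nondecreasing. The main example is $D(\lambda)=\lambda^{-1/b}$ with $b\ge1$.

**Assumption 3.2 (Source, capacity and drift).** Fix $c\in(0,2]$, a profile $D$, $Q\ge25$ and $\tau\in[0,2]$.

1. $f^*=L^{c/2}g$ for some $g$ with $\|g\|_{L^2(\nu)}\le1$.
2. $d(\lambda)\le QD(\lambda)$ for all $\lambda\in(0,1]$.
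3. For $\rho$-almost every $P$, $\int\big(\mathbb E_P[y\mid x]-f^*(P_X,x)\big)^2\,dP_X\le\tau^2$.

For $c<1$, the target need not belong to the kernel space. The value $\tau=0$ means that the marginal determines the regression function of a domain, and $\tau=2$ imposes no restriction.

Let $\mathfrak R:=\inf_{\hat f}\sup_\rho\mathbb E\Delta(\hat f)$, where $\hat f$ ranges over all estimators and $\rho$ over the meta-distributions satisfying Assumption 3.2. We write
$$c_-:=\min\{c,1\},\qquad c_+:=\max\{c,1\},\qquad\sigma^2:=\tau^2+1/M.$$
Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $s,B,c,Q$.

## 4 The Domain Complexity of Marginal Transfer Learning

**Splitting a domain.** Let $N\ge3$ and $N':=\lfloor N/3\rfloor$. The first $M':=\min\{M,N'\}$ points of a domain are its *queries*. The last $2N'$ inputs form two *context blocks* of size $N'$.

Let $\hat\mu_j$ be the average of $\psi$ over the first $j$ inputs of a block. Put $q:=\max\{r,1\}$ and $\ell:=\lfloor N'/q\rfloor$. We estimate $\Phi(\mu)$ by
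$$u:=\sum_{i=1}^q a_i\Phi(\hat\mu_{i\ell}),\qquad a_i:=\frac{(-1)^{q-i}i^q}{i!\,(q-i)!}.\tag{1}$$
If $N'<q$, or if the outer kernel is linear, we take $u:=\Phi(\hat\mu_{N'})$. The second block gives another estimate $u'$.

**Training rule.** From the $t$-th domain, form
$$g_t(w):=\frac1{M'}\sum_{k=1}^{M'}\big(y_k-\langle w,u'\otimes\varphi(x_k)\rangle\big)\,u\otimes\varphi(x_k).$$
Starting from $w_0=0$, compute
$$w_t:=\frac t{t+1}\big(w_{t-1}+\gamma g_t(w_{t-1})\big),\qquad \hat w:=\frac{\sum_{t=0}^n(t+1)w_t}{\sum_{t=0}^n(t+1)}.\tag{2}$$
The rule visits each domain once and can be implemented with kernel evaluations alone.

The number of domains needed for excess risk $\lambda^c$ turns out to be
$$n_\star(\lambda):=\frac1\lambda+\frac1{\lambda^c}\underbrace{\Big(\tau^2+\frac1M+\frac{\lambda^{c_--1}}N\Big)}_{\text{effective noise}}\underbrace{\Big(D(\lambda)+\frac1{N\lambda}\Big)}_{\text{effective dimension}}.\tag{3}$$

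**Theorem 4.1 (Domain complexity).** *Suppose Assumptions 3.1 and 3.2 hold, $N\ge3$, $\lambda\in(0,1]$ and $n\ge n_\star(\lambda)$. Run (2) with $\gamma^{-1}=C_0\,n\max\{\lambda,N^{-s}\}$, where $C_0$ is a sufficiently large constant. Then*
$$\mathbb E\Delta(f_{\hat w})\lesssim\lambda^c+N^{-sc_-},\qquad \mathbb E\|\hat w\|^2\lesssim\lambda^{c_--1}.$$

Appendix A contains the proof. The term $1/\lambda$ in (3) is the cost of encountering rare kinds of domains, and larger domains do not reduce it. The effective noise comes from drift, from label noise, and from the error in the marginal amplified by the norm of the predictor. The effective dimension has an extra part $1/(N\lambda)$, because sampling error can point in directions along which the true marginals barely vary.

The norm bound handles a finite test sample. If the test marginal is replaced by the empirical law of $N_{\rm te}$ inputs, the risk bound increases by order $\lambda^{c_--1}N_{\rm te}^{-\min\{s,1\}}$.

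For comparison with Blanchard et al. (2021), take $c=1$, $M=N$ and $D(\lambda)=1/\lambda$. This assumes only that the target lies in the unit ball. Theorem 4.1 gives $n^{-1/2}+N^{-s}$ under arbitrary drift, and $n^{-1}+(nN)^{-1/2}+N^{-s}$ without drift.

## 5 The Optimality of the Domain Complexity Bound

Call the base kernels *rich* if, for every $k$, there are $k$ points at which both Gram matrices are arbitrarily close to the identity. Gaussian, Laplace and Matérn kernels on $\mathbb R^p$ are rich, since the points can be placed far apart. So is the delta kernel on an infinite alphabet. The proofs for this section are in Appendices B and C.

**Theorem 5.1 (Minimax lower bound).** *Let the base kernels be rich, and let the outer kernel be linear or Gaussian. If $\lambda\in(0,1]$ satisfies $D(\lambda)\ge\lambda^{c-1}$ and $n\le n_\star(\lambda)$, then $\mathfrak R\gtrsim\lambda^c$.*

The condition $D(\lambda)\ge\lambda^{c-1}$ is automatic for $c\ge1$. For polynomial profiles it reads $c+1/b\ge1$, which excludes the "hard" regime of ordinary kernel regression (Pillaud-Vivien et al., 2018).

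The remaining term of Theorem 4.1 is also necessary.

**Theorem 5.2 (The price of finite smoothness).** *For every finite $s>0$ and every $c\in(0,2]$, there are fixed kernels satisfying Assumption 3.1, with $B$ depending only on $s$, such that $\mathfrak R\gtrsim N^{-sc_-}$ for all $n,N,M,D,\tau$.*

The next corollary spells out three consequences.

**Corollary 5.3 (Minimax rates).** *Let the base kernels be rich, $M=N\ge3$, $D(\lambda)=\lambda^{-1/b}$ and $c+1/b\ge1$. Let the outer kernel be linear or Gaussian. In the Gaussian case of parts 1 and 2, assume $N\ge n^\epsilon$ for a fixed $\epsilon>0$. Constants may depend on $b$ and $\epsilon$.*

1. ***No drift.*** *If $\tau=0$, then*
$$\mathfrak R\asymp\mathfrak R_0:=n^{-c}+(nN)^{-\frac{bc}{bc_++1}}+(nN^2)^{-\frac c{c_++1}}.$$
2. ***Drift.*** *For every $\tau$,*
$$\mathfrak R\asymp\mathfrak R_0+\Big(\frac{\tau^2}n\Big)^{\frac{bc}{bc+1}}+\Big(\frac{\tau^2}{nN}\Big)^{\frac c{c+1}}.$$
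3. ***A fixed budget.*** *If $\tau=0$ and $S\ge3$, then*
$$\inf_{nN\le S}\mathfrak R\asymp S^{-\frac{bc}{bc_++1}}+S^{-\frac{2c}{c_++2}}.$$

The classical rate for $S$ independent examples with known features is $S^{-bc/(bc+1)}$. By part 3, grouped data attain it exactly when $c\ge\max\{1,2-2/b\}$. The proof also shows that, for $c\ge1$, domains of size $N\asymp\varepsilon^{-1/2}$ are optimal for target error $\varepsilon$, whatever the value of $b$.

For the linear outer kernel, Theorem 4.1 gives consistency at $N=3$. This fails for smaller domains, and it fails for the plug-in estimator.

**Proposition 5.4 (Small domains).** *Let the outer kernel be linear and $\tau=0$.*

1. *If the base kernels are rich and $M=N=2$, then $\inf_n\mathfrak R>0$.*
2. *Let $\mathcal X=\{\pm1\}$, $\psi(x)=x$ and $\varphi\equiv1$. Kernel ridge regression on the empirical marginals has worst-case expected excess risk $\gtrsim N^{-c}$. This holds for every $n$ and every nonnegative ridge parameter, even a data-dependent one.*

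## 6 Technique Overview

Given a domain, its queries and its two context blocks are independent. Hence $g_t$ is an unbiased negative gradient for least squares with feature $\mathbb E[u\mid P]\otimes\varphi(x)$. Let $\Sigma$ be the second moment of that feature. The variance of $u$ does not enter $\Sigma$, but it creates gradient noise that need not be dominated by any multiple of $\Sigma$.

**Key idea 1: a two-part covariance bound.** We show that the gradient noise has covariance at most $a\Sigma+R_t$, and that the iterates have covariance at most $a\gamma I+V_t$. Here $a$ is the effective noise in (3). The part of the covariance bounded by $a\gamma I$ can have a large trace, but it changes each single prediction very little. The part $V_t$ can have a large norm, but its trace and its average effect on predictions are controlled. Keeping them separate closes the recursion with bounded features and no kurtosis assumption.

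**Key idea 2: anchoring.** Early iterates have constant error, and their noise enters directions that gradient steps correct slowly. This limits plain stochastic gradient descent even without label noise (Berthier et al., 2020). The factor $t/(t+1)$ in (2) discounts the noise variance from step $j$ by about $(j/t)^2$. This offsets an error of order $j^{-c}$ for every $c\le2$, and gives the term $n^{-c}$ without logarithms.

**Lower bounds.** The many labels of a domain carry information about its marginal, so hard instances must hide the target from labels and inputs jointly. Expanding the product in (3) suggests four mechanisms, and we build one family of domains for each. Theorem 5.2 uses Reed–Solomon codes to produce separated families of marginals whose samples have exactly the same law.

## 7 Conclusion

We have determined the number of domains that kernel marginal transfer learning needs, as a function of domain size, label count, drift and capacity. The results concern the square loss, domains of equal size and $c\le2$, and the stepsize depends on the problem class. Adaptive tuning, other losses and the regime $c+1/b<1$ remain open.

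## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NeurIPS, 2013.
- F. Bachoc, L. Béthune, A. González-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
- R. Berthier, F. Bach and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.
- G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NeurIPS, 2011.
- G. Blanchard, A. Deshmukh, Ü. Dogan, G. Lee and C. Scott. Domain generalization by marginal transfer learning. JMLR, 2021.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
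- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data with kernels. COLT, 2010.
- A. Deshmukh et al. A generalization error bound for multi-class domain generalization. Preprint, 2019.
- C. Dwork, L. Hu and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. Preprint, 2025.
- B. Halpern. Fixed points of nonexpanding maps. Bull. AMS, 1967.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.
- J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Inf. Theory, 2020.
- K. Kim and J. Kim. Semi-supervised learning with noisy proxy covariates. arXiv:2606.00512, 2026.
- K. Muandet, D. Balduzzi and B. Schölkopf. Domain generalization via invariant feature representation. ICML, 2013.
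- N. Mücke. Stochastic gradient descent meets distribution regression. AISTATS, 2021.
- L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.
- W. Schucany, H. Gray and D. Owen. On bias reduction in estimation. JASA, 1971.
- Z. Szabó, B. Sriperumbudur, B. Póczos and A. Gretton. Learning theory for distribution regression. JMLR, 2016.
- P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths. IEEE Trans. Inf. Theory, 2014.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu and P. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.
- S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
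- D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

## Appendix A The Domain Complexity Upper Bound

### A.1 Context Features

**Lemma A.1.** *Let $\bar u:=\mathbb E[u\mid P]$, which depends only on $P_X$. There are deterministic numbers $1\le\kappa\lesssim1$, $\beta^2\lesssim N^{-s}$ and $v\lesssim N^{-\min\{s,1\}}$ such that*
$$\|u\|\le\kappa,\qquad\|\bar u-\Phi(\mu)\|\le\beta,\qquad\mathbb E\big[\|u-\bar u\|^2\mid P\big]\le v.$$

*Proof.* The linear case is immediate. If $N'<q$, then $N$ is bounded by a constant and the claim is trivial.

Otherwise take $\kappa=\sum_i|a_i|$ and condition on $P$. Put $\delta_k:=\hat\mu_k-\mu$. Since $\mathbb E\|\delta_k\|^2\le1/k$, the bounded differences inequality gives $\mathbb E\|\delta_k\|^s\lesssim k^{-s/2}$. Taylor's theorem gives
$$\mathbb E\Phi(\hat\mu_k)=\Phi(\mu)+\sum_{j=1}^r\frac1{j!}\mathbb E\,\Phi^{(j)}(\mu)[\delta_k,\dots,\delta_k]+O(k^{-s/2}).$$

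Expand the $j$-th term over sample indices, and group the index tuples by their pattern of coincidences. A pattern with an unrepeated index contributes zero. A pattern with $i\le j/2$ distinct indices contributes $k^{-j}k(k-1)\cdots(k-i+1)$ times a vector that does not depend on $k$. The sum over $j$ is therefore a polynomial in $1/k$ with no constant term and degree at most $q-1$.

The formula for the $q$-th finite difference of a monomial gives $\sum_ia_i=1$ and $\sum_ia_ii^{-j}=0$ for $1\le j<q$. So (1) cancels this polynomial, and the bias is $O(\ell^{-s/2})=O(N^{-s/2})$.

Finally, $\Phi$ is $\min\{s,1\}$-Hölder on the unit ball. Hence
$$\mathbb E\|u-\bar u\|^2\le\mathbb E\|u-\Phi(\mu)\|^2\lesssim\ell^{-\min\{s,1\}}.\qquad\square$$

### A.2 Bias-Variance Decomposition

Put $\bar z:=\bar u\otimes\varphi(x)$. Define $A:\mathcal H\to L^2(\nu)$ by $Aw=\langle w,\bar z\rangle$, and let $\Sigma:=A^*A$. Then $\|A-A_0\|_{\rm HS}\le\beta$ and $\|\Sigma\|\le\kappa^2$. The independence of the three blocks, given $P$, yields
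$$\mathbb Eg_t(w)=A^*f^*-\Sigma w.$$

Throughout Sections A.2–A.4, let $\gamma=1/(n\bar\lambda)$, where
$$\bar\lambda\ge\max\{8\kappa^2/n,\ 4v/\sqrt n,\ \beta^2\}.\tag{4}$$
Thus $\gamma\kappa^2\le1/8$ and $n\gamma^2v^2\le1/16$. Put $U:=I-\gamma\Sigma$, so that $0\preceq U\preceq I$.

Let $m_t:=\mathbb Ew_t$ and $\xi_t:=g_t(w_{t-1})-(A^*f^*-\Sigma w_{t-1})$. The $\xi_t$ are martingale differences, and (2) gives
$$(t+1)m_t=tUm_{t-1}+\gamma tA^*f^*,\qquad w_t-m_t=\frac\gamma{t+1}\sum_{j=1}^tjU^{t-j}\xi_j.\tag{5}$$

### A.3 Bias Error Analysis

Call a polynomial $p$ a *filter at level $l$* if $\varrho(\theta):=1-\theta p(\theta)$ satisfies
$$0\le\varrho(\theta)\le\min\{1,2l/\theta\},\qquad0\le p(\theta)\le1/l\qquad\text{for }\theta\in[0,\kappa^2].$$
These conditions imply $\varrho(\theta)\lesssim l/(\theta+l)$ and $p(\theta)\lesssim1/(\theta+l)$.

**Lemma A.2.** *Let $p$ be a filter at level $l\ge\beta^2$, and let $m=p(\Sigma)A^*f^*$. Then*
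$$\|m\|^2\lesssim l^{c_--1},\qquad\|Am-f^*\|^2\lesssim\min\{l^{c_-},\ l^c+\beta^2\}.$$

*Proof.* We use the Löwner–Heinz inequality: if $0\preceq X\preceq Y$ and $0\le\alpha\le1$, then $X^\alpha\preceq Y^\alpha$.

We have $L\preceq2(AA^*+l)$ and $\|L\|\le1$. Hence $f^*=(AA^*+l)^{c_-/2}g'$ with $\|g'\|^2\le2$. Since $f^*-Am=\varrho(AA^*)f^*$, spectral calculus gives
$$\|m\|^2\le2\sup_\theta\theta p(\theta)^2(\theta+l)^{c_-}\lesssim l^{c_--1},$$
$$\|Am-f^*\|^2\le2\sup_\theta\varrho(\theta)^2(\theta+l)^{c_-}\lesssim l^{c_-}.$$

It remains to prove the bound $l^c+\beta^2$ for $c>1$. The polar decomposition of $A_0$ gives $f^*=A_0w^*$, where $w^*=T^{(c-1)/2}w^\circ$ and $\|w^\circ\|\le1$. Since $T\preceq2(\Sigma+l)$, we can write $w^*=(\Sigma+l)^{(c-1)/2}w'$ with $\|w'\|^2\le2$. Also $\|f^*-Aw^*\|\le\beta$. Therefore
$$\|\varrho(AA^*)f^*\|^2\lesssim\beta^2+\sup_\theta\theta\varrho(\theta)^2(\theta+l)^{c-1}\lesssim\beta^2+l^c,$$
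where the last step uses $c\le2$. $\square$

By (5), $m_t=p_t(\Sigma)A^*f^*$, where
$$1-\theta p_t(\theta)=\frac1{t+1}\sum_{i=0}^t(1-\gamma\theta)^i.$$
The right side lies between $\max\{0,1-\gamma t\theta\}$ and $\min\{1,1/(\gamma(t+1)\theta)\}$. So $p_t$ is a filter at level $1/(\gamma(t+1))$. Averaging with weights proportional to $t+1$ shows that $\mathbb E\hat w$ comes from a filter at level $\bar\lambda$.

Write $b_t:=\|Am_t-f^*\|^2$ and $\Lambda:=\bar\lambda^{c_--1}$. For $1\le j\le n$, Lemma A.2 gives
$$\|m_{j-1}\|^2\lesssim\Lambda,\qquad b_{j-1}\lesssim\min\{(\gamma j)^{-c_-},\ (\gamma j)^{-c}+\beta^2\}.\tag{6}$$

### A.4 Variance Error Analysis

We write $zz^\top$ for the operator $w\mapsto\langle z,w\rangle z$.

**Lemma A.3 (Gradient noise).** *Let $w$ be independent of domain $t$, with mean $m$ and covariance at most $a\gamma I+V$, where $V\succeq0$. Suppose*
$$2\big(\tau^2+4/M'+a\gamma\kappa^2+v\|m\|^2+v\operatorname{tr}V\big)\le a.\tag{7}$$
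*Then $\mathbb E\,g_t(w)g_t(w)^\top\preceq a\Sigma+R$ for some $R\succeq0$ with*
$$\operatorname{tr}R\le av+2\kappa^2\big(\|Am-f^*\|^2+\operatorname{tr}(\Sigma V)\big).$$

*Proof.* Write the residual at a query as $\varepsilon+h(x)$, where
$$\varepsilon:=y-f^*(P_X,x),\qquad h(x):=f^*(P_X,x)-\langle w,u'\otimes\varphi(x)\rangle.$$
Fix $\tilde w\in\mathcal H$. Put $\zeta:=u\otimes\varphi(x)$ and $k(x):=\langle\tilde w,\zeta\rangle$, and condition on $(P,u)$.

The drift assumption gives $(\mathbb E_P\varepsilon k)^2\le\tau^2\mathbb E_Pk^2$. Since $|\varepsilon|\le2$, the average of $\varepsilon k$ over the queries has second moment at most $(\tau^2+4/M')\mathbb E_Pk^2$.

By Jensen's inequality, the average of $hk$ has second moment at most $\mathbb E_P[\bar hk^2]$, where $\bar h(x)$ is the expectation of $h(x)^2$ over $w$ and $u'$. These two are independent given $P$, so
$$\bar h(x)\le\underbrace{\big(f^*(P_X,x)-\langle m,\bar z\rangle\big)^2+\langle\bar z,V\bar z\rangle}_{=:G}+v\|m\|^2+a\gamma\kappa^2+v\operatorname{tr}V.$$

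Combining the two averages and using (7), we obtain
$$\mathbb E\,g_t(w)g_t(w)^\top\preceq\mathbb E[(a+2G)\zeta\zeta^\top].$$
Now $\mathbb E\zeta\zeta^\top=\Sigma+\Sigma'$, where $\Sigma':=\mathbb E(\zeta-\bar z)(\zeta-\bar z)^\top$ has trace at most $v$. Take $R:=a\Sigma'+2\mathbb E[G\zeta\zeta^\top]$. The trace bound follows from $\|\zeta\|\le\kappa$ and $\mathbb EG=\|Am-f^*\|^2+\operatorname{tr}(\Sigma V)$. $\square$

**Lemma A.4 (Two-part covariance bound).** *Let $a:=C_1(\sigma^2+v\Lambda)$ for a sufficiently large constant $C_1$. There are $R_1,\dots,R_n\succeq0$ such that, for every $t\le n$, we have $\mathbb E\xi_t\xi_t^\top\preceq a\Sigma+R_t$ and*
$$\mathcal R_t:=\sum_{j=1}^tj^2\operatorname{tr}R_j\le2avt^3+4\kappa^2\sum_{j=1}^tj^2b_{j-1}.\tag{8}$$

*Proof.* Define $V_0:=0$ and
$$V_t:=\frac{\gamma^2}{(t+1)^2}\sum_{j=1}^tj^2U^{t-j}R_jU^{t-j}.$$
We construct the $R_j$ by induction so that
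$$\mathbb E\xi_j\xi_j^\top\preceq a\Sigma+R_j,\qquad\operatorname{tr}R_j\le av+2\kappa^2\big(b_{j-1}+\operatorname{tr}(\Sigma V_{j-1})\big).\tag{9}$$

Suppose (9) holds for $j\le t$, which is vacuous for $t=0$. Every partial sum of $\sum_{i\ge0}\gamma\Sigma U^{2i}$ is at most $I$. Together with (5), this gives
$$\operatorname{Cov}(w_t)\preceq a\gamma I+V_t,\qquad\sum_{j=1}^tj^2\operatorname{tr}(\Sigma V_{j-1})\le\gamma\mathcal R_t.$$
Sum the trace bound in (9) with weights $j^2$ and use $2\kappa^2\gamma\le1/4$. This proves (8) for this $t$.

For $t\ge1$, (6) and (8) then give
$$\operatorname{tr}V_t\le\frac{\gamma^2\mathcal R_t}{t^2}\le2av\gamma^2n+C\gamma(\gamma t)^{1-c_-}\le2av\gamma^2n+C\Lambda,$$
where $C$ does not depend on $C_1$. The final bound also holds for $t=0$.

Now let $t<n$. Since $M'\ge M/5$, the left side of (7) for $w=w_t$ is at most
$$40\sigma^2+2a\gamma\kappa^2+4an\gamma^2v^2+C'v\Lambda\le40\sigma^2+a/2+C'v\Lambda,$$
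where $C'$ does not depend on $C_1$ either. This is at most $a$ when $C_1$ is large. We have $\mathbb E\xi_{t+1}\xi_{t+1}^\top\preceq\mathbb E\,g_{t+1}(w_t)g_{t+1}(w_t)^\top$, so Lemma A.3 supplies $R_{t+1}$. $\square$

**Lemma A.5 (Risk bound).** *Under (4), we have $\mathbb E\Delta(f_{\hat w})\lesssim\mathcal E$ and $\mathbb E\|\hat w\|^2\lesssim\Lambda+\mathcal E/\bar\lambda$, where*
$$\mathcal E:=\bar\lambda^c+\beta^{2c_-}+\frac{(\sigma^2+v\Lambda)\big(d(\bar\lambda)+1+v/\bar\lambda\big)}n.$$

*Proof.* Let $\Pi$ be the spectral projector of $T$ on $(\bar\lambda,\infty)$. Then $\operatorname{rank}\Pi\le2d(\bar\lambda)$ and $\operatorname{tr}(T(I-\Pi))\le2\bar\lambda d(\bar\lambda)$. Hence
$$\operatorname{tr}\big(\Sigma(\Sigma+\bar\lambda)^{-1}\big)\le\operatorname{rank}\Pi+\bar\lambda^{-1}\|A(I-\Pi)\|_{\rm HS}^2\le6d(\bar\lambda)+2.$$

Put $e:=\hat w-\mathbb E\hat w$. By (5),
$$e=\frac2{(n+1)(n+2)}\sum_{j=1}^njG_j\xi_j,\qquad G_j:=\gamma\sum_{i=0}^{n-j}U^i\preceq2(\Sigma+\bar\lambda)^{-1}.$$
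Each $G_j$ is a nonnegative function of $\Sigma$, and the $\xi_j$ are uncorrelated. Lemma A.4 therefore gives
$$\mathbb E\langle e,(\Sigma+\bar\lambda)e\rangle\lesssim\frac{a(d(\bar\lambda)+1)}n+\frac{\mathcal R_n}{n^4\bar\lambda}.$$
Because $c\le2$, we have $j^2(\gamma j)^{-c}\le n^2\bar\lambda^c$. So (6) and (8) give $\mathcal R_n\lesssim n^3(av+\bar\lambda^c+\beta^2)$. Since $n\bar\lambda\ge1$ and $\beta\lesssim1$, it follows that $\mathbb E\langle e,(\Sigma+\bar\lambda)e\rangle\lesssim\mathcal E$.

Lemma A.2 gives $\|\mathbb E\hat w\|^2\lesssim\Lambda$ and $\|A\,\mathbb E\hat w-f^*\|^2\lesssim\bar\lambda^c+\beta^2$. The norm bound follows. For the risk bound, use
$$\Delta(f_{\hat w})\le2\|A\hat w-f^*\|^2+2\beta^2\|\hat w\|^2,$$
together with $\beta^2\le\bar\lambda$ and $\beta^2\Lambda\le\beta^{2c_-}$. $\square$

### A.5 Proof of Theorem 4.1

Take $\bar\lambda=C_0\max\{\lambda,N^{-s}\}$. The hypothesis $n\ge n_\star(\lambda)$ implies $n\ge1/\lambda$ and $n\ge(N\lambda)^{-2}$. With Lemma A.1, this gives (4) for large $C_0$; when $s<1$, the second condition follows from $v\lesssim N^{-s}$.

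The first two terms of $\mathcal E$ are $O(\lambda^c+N^{-sc_-})$. Also $d(\bar\lambda)+1\lesssim D(\lambda)$.

If $s\ge1$, then $v\lesssim1/N$. The third term of $\mathcal E$ is then $\lesssim\lambda^cn_\star(\lambda)/n\le\lambda^c$.

If $s<1$, then $v/\bar\lambda\lesssim1$ and $v\Lambda\lesssim N^{-sc_-}$. Moreover $\sigma^2D(\lambda)/n\le\lambda^c$ and $D(\lambda)/n\le1/(n\lambda)\le1$. The third term is therefore $\lesssim\lambda^c+N^{-sc_-}$.

In both cases $\mathcal E\lesssim\lambda^c+N^{-sc_-}\lesssim\bar\lambda^{c_-}$. Lemma A.5 gives both claims. $\square$

## Appendix B Proof of Theorem 5.1

Expanding (3) and using $M\le N$, we see that $n$ is at most a constant times one of
$$n_1:=\frac1\lambda+\frac{\sigma^2D(\lambda)}{\lambda^c},\qquad n_2:=\frac{\sigma^2}{N\lambda^{c+1}},\qquad n_3:=\frac{D(\lambda)}{N\lambda},\qquad n_4:=\frac1{(N\lambda)^2}.$$
The last two are needed only when $c<1$. Case $i$ below treats $n\lesssim n_i$.

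### B.1 Four Families of Domains

We use atoms $*,o,1^\pm,2^\pm,t_1,\dots,t_J$ in $\mathcal X$, whose locations are chosen in Lemma B.1. For $j\le J$ and $\theta\in[-\frac12,\frac12]^2$, define the marginal
$$p_{j,\theta}(o)=p_{j,\theta}(t_j)=\tfrac14,\qquad p_{j,\theta}(i^\pm)=\tfrac18(1\pm\theta_i)\quad(i=1,2).$$

Each $\omega\in\{0,1\}^J$ defines a meta-distribution $\rho_\omega$. A domain has *type* $j$ with probability $\pi$ for each $j\le J$. With the remaining probability, its marginal is the point mass at $*$. A domain of type $j$ draws a fair bit $e$ and an independent fair sign $\eta$. These determine its marginal $p_{j,\theta}$ and a number $F$ as follows.

| Case | $(J,\pi)$ | $h$ | $\theta$ | $F$ |
|---|---|---|---|---|
| 1 | $(\lfloor D(\lambda)\rfloor,\lambda/2)$ | $1/4$ | $(0,0)$ | $\omega_j\alpha$ |
| 2 | $(1,1/2)$ | $\sqrt\lambda/4$ | $(\eta h,0)$ | $(2\omega_j-1)\eta\alpha$ |
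| 3 | $(\lfloor D(\lambda)\rfloor,\lambda/2)$ | $1/(4\sqrt J)$ | $((e+\omega_j)h,0)$ | $e\alpha$ |
| 4 | $(1,1/2)$ | $\sqrt\lambda/4$ | $(eh,(e+\eta)h)$, coordinates swapped if $\omega_j=1$ | $e\alpha$ |

Note that $J\pi\le1/2$, because $\lambda D(\lambda)\le1$. The amplitude $\alpha>0$ is defined by
$$J\pi\alpha^2=c_0\lambda^c$$
for a small constant $c_0\le1/64$. The hypothesis $D(\lambda)\ge\lambda^{c-1}$ gives $\alpha\le1/4$.

Labels vanish away from $o$. At $o$ they take the values $\pm1$ with mean $F+\tau Z/4$. Here $Z$ is drawn independently once per domain, with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$.

Given $\omega$, the number $F$ is a function of the marginal. Hence $f^*=F\,\mathbf 1\{x=o\}$, the drift condition holds, and $\|f^*\|^2\le c_0\lambda^c$.

### B.2 Capacity and Source Conditions

Each type has at most four marginals, each with six atoms. Its contribution to $T$ has rank at most $24$ and trace at most $\pi$. The map $X\mapsto\operatorname{tr}(X(X+\lambda')^{-1})$ is subadditive on positive operators. So for every $\lambda'\in(0,1]$,
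$$d(\lambda')\le1+J\min\{24,\pi/\lambda'\}\le25D(\lambda').$$
In Cases 1 and 3, the last step uses $D(\lambda)\min\{1,\lambda/\lambda'\}\le D(\lambda')$.

**Lemma B.1 (Interpolation).** *The atoms can be placed so that the following holds. On the union of the supports of the measures $\nu$ above, every function $(p,x)\mapsto\langle w_x,p\rangle$ agrees with some $f_w$ satisfying $\|w\|^2\lesssim\sum_x\|w_x\|^2$. Here $p$ and the $w_x$ are Euclidean vectors indexed by atoms.*

*Proof.* For the linear outer kernel, place the atoms so that both base Gram matrices are at least $I/2$, and use the dual bases.

For the Gaussian outer kernel, first suppose both Gram matrices equal $I$. Then $\mu$ can be identified with $p$, and different atoms $x$ can be treated separately. The atom $*$ occurs with only one marginal, so it is trivial.

For the other atoms, use the feature map $e^{-\|p\|^2/2}(p^{\otimes k}/\sqrt{k!})_{k\ge0}$. It shows that the function $e^{-\|p\|^2/2}\prod_{i\le k}\langle v_i,p\rangle$ has kernel norm at most $\sqrt{k!}\prod_i\|v_i\|$. We also have
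$$\|p_{j,\theta}\|^2=\tfrac3{16}+\tfrac1{32}(\theta_1^2+\theta_2^2),\qquad\theta_i=4\big(p(i^+)-p(i^-)\big).$$
Let $\chi$ be the cubic that interpolates $t\mapsto e^{t^2/64}$ at $-h,0,h,2h$. By Newton's formula, its coefficients are bounded uniformly in $h\le1/4$. The function
$$e^{3/32}e^{-\|p\|^2/2}\chi(\theta_1)\chi(\theta_2)\langle w_x,p\rangle$$
equals $\langle w_x,p\rangle$ at all the marginals $p_{j,\theta}$ in use, and it has norm $\lesssim\|w_x\|$.

In this idealized placement, the Gram matrix $\mathbf G_0$ of the product kernel on the finite union of supports is positive definite. By richness and continuity, some actual placement has Gram matrix $\mathbf G\succeq\mathbf G_0/2$. This at most doubles every minimal squared interpolation norm. $\square$

Let $\mathbf e_x$ denote the coordinate vectors, and put $\mathbf d_i:=4(\mathbf e_{i^+}-\mathbf e_{i^-})$. Then $\langle\mathbf d_i,p_{j,\theta}\rangle=\theta_i$.

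*Cases 1 and 2.* Every $f\in L^2(\nu)$ has the form in Lemma B.1. At $*$, use a multiple of $\mathbf e_*$. At the other atoms, use combinations of the vectors $4\mathbf e_{t_j}$ in Case 1, and of $4\mathbf e_o$ and $\mathbf d_1/h$ in Case 2. Every atom of every marginal has mass at least $1/16$, so these choices give $\sum_x\|w_x\|^2\lesssim\|f\|^2/\lambda$. Thus $\langle f,L^{-1}f\rangle\lesssim\|f\|^2/\lambda$ for all $f$, and the smallest eigenvalue of $L$ is $\gtrsim\lambda$.

*Cases 3 and 4.* The function $f^*$ has the form in Lemma B.1, with $w_x=0$ for $x\ne o$ and
$$w_o=\frac\alpha h\mathbf d_1-4\alpha\sum_j\omega_j\mathbf e_{t_j}\quad\text{(Case 3)},\qquad w_o=\frac\alpha h\mathbf d_{1+\omega_1}\quad\text{(Case 4)}.$$
Here $\|f^*\|^2=J\pi\alpha^2/8$, so $\|L^{-1/2}f^*\|^2\lesssim\|w_o\|^2\lesssim\|f^*\|^2/\lambda$. Negative powers are taken on the range of $L$. Since $c<1$, Hölder's inequality gives
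$$\|L^{-c/2}f^*\|\le\|f^*\|^{1-c}\|L^{-1/2}f^*\|^c.$$

In all four cases, $\|L^{-c/2}f^*\|^2\lesssim\lambda^{-c}\|f^*\|^2\le c_0$. So the source condition holds when $c_0$ is small.

### B.3 Information in One Domain

Let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$. This divergence is jointly convex, subadditive on products, contracted by Markov kernels, and bounded by $\chi^2$. The quantity $\operatorname{Tri}(P,P'):=\int(dP-dP')^2/(dP+dP')$ lies between $H^2$ and $2H^2$.

**Lemma B.2.** *Let $\mathsf Q_0$ and $\mathsf Q_1$ be the laws of the observations from a domain of type $j$ when $\omega_j=0$ and $\omega_j=1$. In Case $i$, $\pi H^2(\mathsf Q_0,\mathsf Q_1)\lesssim1/n_i$.*

*Proof.* Each input falls in each of the four cells $\{o\},\{t_j\},\{1^\pm\},\{2^\pm\}$ with probability $1/4$, whatever the parameters. We condition on these cell memberships.

Given $(\theta,F)$, three independent observations remain. The first is the vector of at most $M$ labels at $o$, with law $\mathsf G_F$. The other two are the vectors of at most $N$ signs in the cells $\{i^\pm\}$, with product laws $\mathsf B_{\theta_i}$. We have
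$$H^2(\mathsf B_t,\mathsf B_{t'})\lesssim N(t-t')^2,\qquad H^2(\mathsf G_F,\mathsf G_{F'})\lesssim\min\{M,\tau^{-2}\}(F-F')^2\lesssim\frac{(F-F')^2}{\sigma^2}.$$
The factor $M$ follows by conditioning on $Z$. The factor $\tau^{-2}$ follows by revealing $F+\tau Z/4$, because the square root of the density of $Z$ has a square-integrable derivative.

*Case 1.* Only the labels differ. Hence $\pi H^2\lesssim\lambda\min\{1,\alpha^2/\sigma^2\}\lesssim1/n_1$.

*Case 2.* The signs in the cell $\{2^\pm\}$ carry no information and can be dropped. For the rest,
$$\mathsf Q_1\pm\mathsf Q_0=\tfrac12(\mathsf G_\alpha\pm\mathsf G_{-\alpha})\otimes(\mathsf B_h\pm\mathsf B_{-h}).$$
Therefore
$$\operatorname{Tri}(\mathsf Q_0,\mathsf Q_1)=\tfrac12\operatorname{Tri}(\mathsf G_\alpha,\mathsf G_{-\alpha})\operatorname{Tri}(\mathsf B_h,\mathsf B_{-h})\lesssim\frac{\alpha^2Nh^2}{\sigma^2}\lesssim\frac1{n_2}.$$

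*Case 3.* Given $e$, the label laws agree and $\theta_1$ is shifted by $h$. Hence $\pi H^2\lesssim\lambda Nh^2\lesssim1/n_3$.

*Case 4.* Given $e$, the label laws again agree. In each sign cell we compare $\mathsf B_{eh}$ with $\frac12(\mathsf B_{eh+h}+\mathsf B_{eh-h})$. For $k\le N$ signs, put $t:=h^2/(1-e^2h^2)\le2h^2$. The $\chi^2$ divergence of the mixture from $\mathsf B_{eh}$ is
$$\tfrac12\big((1+t)^k+(1-t)^k\big)-1\le\cosh(2Nh^2)-1.$$
If $Nh^2\le1$, this gives $H^2\lesssim N^2h^4$. Otherwise the same bound follows from $H^2\le2$. Finally, $N^2h^4\lesssim1/n_4$. $\square$

### B.4 Putting Things Together

We apply Assouad's argument (Tsybakov, 2009, Chapter 2). Let $\omega$ and $\omega'$ differ only in coordinate $j$. By convexity, the laws of one observed domain have squared Hellinger distance $\delta\le\pi H^2(\mathsf Q_0,\mathsf Q_1)\le1$. Lemma B.2 gives $n\delta\lesssim1$. The laws of the full data therefore satisfy
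$$\int\min\{d\mathbb P_\omega,d\mathbb P_{\omega'}\}\ge\tfrac12(1-\delta/2)^{2n}\gtrsim1.$$

Put $\theta^\circ=(0,0)$ in Case 1 and $\theta^\circ=(h,0)$ otherwise. Under every $\rho_\omega$, the point $(p_{j,\theta^\circ},o)$ has $\nu$-mass at least $\pi/16$. The value of $f^*$ there depends only on $\omega_j$, and it changes by at least $\alpha$ when $\omega_j$ flips.

Averaged over $\omega$, each of these $J$ points contributes $\gtrsim\pi\alpha^2$ to the risk of any estimator. Hence $\mathfrak R\gtrsim J\pi\alpha^2=c_0\lambda^c$. $\square$

## Appendix C Remaining Proofs

### C.1 Proof of Theorem 5.2

**Marginals.** For each $N$, choose a prime $q_N>2N$ and put $\mathcal X_N:=\{1,\dots,2N\}\times\mathbb F_{q_N}$. Let $\mathcal X$ be the disjoint union of these sets. Let $\psi$ be the feature map of the delta kernel, and let $\varphi\equiv1$.

Consider polynomials $g$ over $\mathbb F_{q_N}$ of degree at most $N$ whose degree-$N$ coefficient $k$ lies in $\{0,1,2\}$. Call $k$ the *class* of $g$. Let $p_g$ be uniform on $\{(i,g(i)):i\le2N\}$.

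If $g$ is uniform within a class, its values at any $N$ distinct points are independent and uniform. So the law of $N$ inputs drawn from $p_g$ is the same for all three classes.

Distinct polynomials agree at no more than $N$ points, so $\|p_g-p_{g'}\|^2\ge1/(2N)$. Marginals built for different sizes $N_1$ and $N_2$ have squared distance $1/(2N_1)+1/(2N_2)$. Hence the balls of radius $1/(4\sqrt N)$ around the $p_g$ are disjoint, over all $g$ and all $N$.

**The outer kernel.** Put $a:=N^{-s/2}$ and
$$(\phi_0,\phi_1,\vartheta):=\begin{cases}(\frac14,\ \frac14,\ 1+a),&c\ge1,\\(0,\ \frac a4,\ 2),&c<1.\end{cases}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define the scalar feature map
$$\Phi(\mu):=\phi_0+\sum_N\sum_g\big(\phi_1\vartheta^{k(g)}-\phi_0\big)\,\chi\big(16N\|\mu-p_g\|^2\big),$$
where $k(g)$ is the class of $g$, and $\phi_1,\vartheta$ take their values for the given $N$. Then $0\le\Phi\le1$ and $\Phi(p_g)=\phi_1\vartheta^{k(g)}$.

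Each bump has height at most $N^{-s/2}$. Its $j$-th derivative is therefore $O(N^{(j-s)/2})$ for $j\le r+1$, and its $r$-th derivative has $(s-r)$-Hölder seminorm $O(1)$. The supports are disjoint and $r<s$, so the series converges uniformly together with its first $r$ derivatives. Any two points meet at most two supports. Thus Assumption 3.1 holds with $B$ depending only on $s$.

**Two hypotheses.** For $\omega\in\{0,1\}$, draw a fair bit $e$ and a uniform $g$ of class $e+\omega$. Use the marginal $p_g$, and give every point the label $\alpha\vartheta^e$, where $\alpha:=\phi_1^c/2$. The data have the same law under both hypotheses.

There is no drift, and $f^*$ is proportional to $\Phi$. The operator $L$ has rank one, with eigenvalue at least $\phi_1^2$. Also $\|f^*\|\le2\alpha=\phi_1^c$. So Assumption 3.2 holds.

Both hypotheses give probability $1/2$ to class $1$, with the same conditional law of the marginal. On this class their targets differ by $\alpha(\vartheta-1)\asymp a^{c_-}$. Every estimator therefore has risk $\gtrsim a^{2c_-}=N^{-sc_-}$ under one of them. $\square$

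### C.2 Proof of Corollary 5.3

Since $c_-+c_+=c+1$,
$$n_\star(\lambda)\asymp\frac1\lambda+\frac{\lambda^{-c_+-1/b}}N+\frac{\lambda^{-c_+-1}}{N^2}+\tau^2\lambda^{-c-1/b}+\frac{\tau^2\lambda^{-c-1}}N.$$

If $n<n_\star(1)$, then $n$ is bounded. Theorem 5.1 and the zero estimator then give $\mathfrak R\asymp1$.

Otherwise, apply Theorems 4.1 and 5.1 at the solution of $n_\star(\lambda)=n$. Up to constants, this solution is the largest of the values obtained by setting one term equal to $n$. In the Gaussian case take $s=c_+/\epsilon$, so that $N^{-sc_-}\le n^{-c}$. This proves parts 1 and 2.

For part 3, define $\lambda$ by $\lambda^{-c_+-1/b}+\lambda^{-1-c_+/2}=S$. For every $N$,
$$Nn_\star(\lambda)\ge\lambda^{-c_+-1/b}+\frac N\lambda+\frac{\lambda^{-c_+-1}}N\ge S.$$
So Theorem 5.1 gives $\mathfrak R\gtrsim\lambda^c$ whenever $nN\le S$.

Conversely, put $\lambda':=C\lambda$ for a large constant $C$. If $\lambda'>1$, use the zero estimator. Otherwise take $N=3\lceil(\lambda')^{-c_+/2}\rceil$ and $n=\lceil n_\star(\lambda')\rceil$, so that $nN\le S$. Apply Theorem 4.1, with $s=2$ in the Gaussian case. It gives risk $\lesssim\lambda^c+N^{-2c_-}\lesssim\lambda^c$. $\square$

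### C.3 Proof of Proposition 5.4

**Part 1.** Take two atoms $o,o'$ whose features are linearly independent under both base kernels, and let $p:=P_X(o)$. Labels vanish at $o'$. At $o$ they are $\pm1$ with mean $F=\alpha_0+\alpha_1p$. The function $F\,\mathbf 1\{x=o\}$ lies in the kernel space.

The law of one labeled point is affine in $(p,pF)$. Writing $m_j:=\mathbb Ep^j$, the law of two points is therefore determined by
$$m_1,\quad m_2,\quad\alpha_0m_1+\alpha_1m_2,\quad\alpha_0m_2+\alpha_1m_3,\quad\alpha_0^2m_2+2\alpha_0\alpha_1m_3+\alpha_1^2m_4.$$

Start with $p$ uniform on five points of $(0,1)$ and $(\alpha_0,\alpha_1)=(0,\frac12)$. Perturb $\alpha_1$ slightly, and solve successively for $\alpha_0$, $m_3$ and $m_4$ so that the five quantities stay fixed. By invertibility of the Vandermonde matrix, the new moments come from positive weights on the same five points.

We obtain two meta-distributions with the same data law and the same support, but different targets. Multiplying both targets by the same small factor preserves these properties and ensures the source condition. The capacity condition holds because $\operatorname{rank}T\le4$. The risk is thus bounded below uniformly in $n$.

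**Part 2.** Let $h:=(8N)^{-1/2}$. A domain has input mean $\mu=\eta h$ for a fair sign $\eta$, and all its labels equal $\eta h^c$. Then $T=h^2$ and $f^*=h^{c-1}\mu$, so Assumption 3.2 holds.

Let $\hat\mu_i$ be the empirical input mean of domain $i$, and put $V:=n^{-1}\sum_i\hat\mu_i^2$. With ridge parameter $\lambda\ge0$, the fitted slope is
$$\hat w=\frac{n^{-1}\sum_i\eta_ih^c\hat\mu_i}{V+\lambda}.$$
The Cauchy–Schwarz inequality gives $|\hat w|\le h^c/\sqrt V$.

We have $\mathbb EV\ge1/N$ and $\mathbb EV^2\le\mathbb E\hat\mu_1^4\lesssim N^{-2}$. By the Paley–Zygmund inequality, $V\ge1/(2N)=4h^2$ with probability $\gtrsim1$. On this event $|\hat w|\le h^{c-1}/2$, and the excess risk is at least $h^{2c}/4\gtrsim N^{-c}$. $\square$
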